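# Lifted Planning on an Unknown Manifold Takes Quasi-Polynomially Many World-Model Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based planners for world models come in two kinds. Shooting stays on the manifold of valid states, but its conditioning can degrade exponentially with the horizon. Lifting makes the states optimization variables and avoids long rollouts, but lets the optimizer exploit the model away from the manifold. We ask whether one planner can have both advantages. Suppose that the lifted problem has horizon $T$ and conditioning $\kappa$ on the manifold, that the manifold is unknown, and that the model is arbitrary elsewhere. For linear dynamics and $\log^2\kappa\le T\le\kappa$, we prove that the optimal dimension-free number of model and gradient queries is $\kappa^{\Theta(\log T)}$. The upper bound is attained by a time-parallel planner that passes state gradients through a filter built from the model itself. The lower bound holds for every randomized planner, although polynomially many queries suffice when the manifold is known. The upper bound extends locally to nonlinear dynamics on curved manifolds.

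## 1 Introduction

A world model is trained on a thin subset of its state space. It may predict well on that subset while its behavior in the surrounding directions is left to chance. A planner that differentiates the model receives information about both kinds of directions, with no indication of which is which.

Psenka et al. (2026) describe the resulting dilemma in their work on the GRASP planner. They prove that the curvature of the shooting objective can grow exponentially with the horizon, whereas the curvature of the lifted objective stays bounded. They also observe that lifted states can reach a goal through small adversarial displacements, and they prove that a loss which enforces the dynamics cannot be independent of state gradients. GRASP therefore alternates between lifted steps with the state gradient removed and ordinary shooting steps.

This raises the question of whether the dilemma belongs to these particular methods or to the planning problem:

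> If the lifted problem is well conditioned on the valid states, can a planner that is not told which states are valid solve it efficiently?

We answer this question up to a constant in the exponent.

First, both exponential costs can be avoided. We construct a linear filter that removes the off-manifold part of a state gradient exactly and keeps enough of the rest for lifted gradient descent to converge. It needs no training data, and its quasi-polynomial cost does not depend on the state or action dimension.

Second, this cost cannot be made polynomial. We construct linear world models on which every planner needs quasi-polynomially many queries. This includes any combination of shooting, lifting, noise, multipliers and gradient stopping.

## 2 Problem formulation

Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ be a $C^1$ world model. A **query** chooses a point $(s,a)$ and receives the value of $F$, one Jacobian–vector product and one vector–Jacobian product there. Other computation is free and arithmetic is exact. Norms are Euclidean and $\log$ has base 2.

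Given a start $s_0$, a goal $g$ and a horizon $T\ge2$, an **$\varepsilon$-plan** is an action sequence whose rollout from $s_0$ ends within $\varepsilon(\|s_0\|+\|g\|)$ of $g$. Shooting minimizes the squared terminal error over actions. Lifting fixes $s_T=g$ and minimizes
$$\mathcal L(\mathbf s,\mathbf a)=\sum_{t=0}^{T-1}\|r_t\|^2,\qquad r_t=F(s_t,a_t)-s_{t+1},$$
over actions and intermediate states.

In the **linear setting**, the valid states form an unknown subspace $\mathcal S$ containing $s_0$ and $g$, and
$$F(s,a)=As+Ba\in\mathcal S\qquad\text{for all }s\in\mathcal S,\ a\in\mathbb R^m .$$
Here $A$ and $B$ are the Jacobians of $F$ at the origin. We assume nothing further about $F$ outside $\mathcal S$. In particular, $A^\top r$ can have an arbitrarily large component orthogonal to $\mathcal S$, even when $r\in\mathcal S$.

We define conditioning for time-varying systems, so that it also applies to linearizations. A *system* consists of matrices $A_t,B_t$ and subspaces $\mathcal S_t$ with $A_t\mathcal S_t+\operatorname{range}B_t\subseteq\mathcal S_{t+1}$. Its lifted operator $M$ acts on $z=(s_1,\dots,s_{T-1},a_0,\dots,a_{T-1})$, where $s_t\in\mathcal S_t$, by
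$$(Mz)_t=A_ts_t+B_ta_t-s_{t+1},\qquad\text{with }s_0=s_T=0 .$$

**Definition.** For $\kappa\ge2$, the system is **$\kappa$-conditioned** if:

1. $\|A_t|_{\mathcal S_t}\|\le\kappa$ and $\|B_t\|\le\kappa$ for all $t$;
2. every sequence $r$ with $r_t\in\mathcal S_{t+1}$ equals $Mz$ for some $z$ with $\|z\|\le\kappa\|r\|$.

The definition involves valid states only, and it allows unstable and underactuated dynamics. It implies
$$\kappa^{-2}I\preceq MM^\top\preceq9\kappa^2I. \tag{1}$$
A planner that knows the orthogonal projector $P$ onto $\mathcal S$ can therefore shrink the residual by a factor $\varepsilon$ in $O(\kappa^4\log(1/\varepsilon))$ projected gradient steps. Our planners know $\kappa$ but not $P$.

## 3 Filtering state gradients for lifted planning

### 3.1 Failure of the standard planners

Without $P$, gradient descent on either objective can take exponential time, even when $\kappa=2$ (Appendix A.1). For shooting, an unstable valid direction forces a tiny step size. For lifting, an unstable invalid direction lets a tiny violation of the dynamics carry the states to the goal, so the loss is almost zero while the actions are wrong.

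### 3.2 Recovering the manifold from trajectories

Consider the trajectories that start at zero and obey the dynamics for $\nu$ steps. They form a subspace, and all their states are valid. Let $Q$ approximate the orthogonal projector onto this subspace, with the same range, and let $E$ extract the last state. Then
$$W=EQE^\top$$
annihilates every invalid direction. A window of length $\nu=\min(T,\operatorname{poly}\kappa)$ makes $W$ well conditioned on $\mathcal S$, so $W$ can replace $P$.

Computing $Q$ by shooting would bring back a cost exponential in $\nu$. We instead build it from the approximate projectors for the two halves of the window. A trajectory on the first half is continued with zero actions, and this continuation may explode. Repeated use of the second half's projector subtracts the exploding part. The halves can then be joined with only polynomial distortion. Each doubling multiplies the cost by a polynomial, and there are about $\log\nu$ doublings.

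> **Algorithm 1: Filtered lifted planning**
>
> Set all actions and intermediate states to zero, fix $s_T=g$, and let $\eta=1/(9\kappa^2)$. Repeat, in parallel over $t$:
>
> 1. $r_t\leftarrow F(s_t,a_t)-s_{t+1}$.
> 2. $a_t\leftarrow a_t-\eta B^\top r_t$.
> 3. $s_t\leftarrow s_t-\eta\,W(A^\top r_t-r_{t-1})$ for $0<t<T$.

The algorithm does use state gradients, but its iterates depend only on the restriction of $F$ to valid states.

## 4 Results

Our results concern three questions:

1. How many queries does filtered planning need?
2. Can a different planner do substantially better?
3. Does the construction extend to curved manifolds?

### 4.1 Optimal query complexity

**Theorem 1 (informal).** *In the linear setting with $T\ge\log^2\kappa$, the optimal dimension-free number of queries for a small constant accuracy is*
$$\kappa^{\Theta(\log\min(T,\kappa))},$$
*up to a factor $T^2$.*

Theorems 3 and 4 give the formal statements. Table 1 compares the planners.

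| Planner | Knows $\mathcal S$ | Worst-case queries |
|---|---|---|
| Shooting gradient descent | no | $2^{\Omega(T)}$ |
| Lifted gradient descent | no | $2^{\Omega(T)}$ |
| **Algorithm 1** | no | $\kappa^{O(\log T)}$ |
| **Every planner** | no | $\kappa^{\Omega(\log T)}$ |
| Projected lifted gradient descent | yes | $\kappa^{O(1)}$ |

*Table 1: Cost of constant accuracy for $\log^2\kappa\le T\le\kappa$.*

The lower bound starts from a chain of states
$$u\mapsto(u,Xu)\mapsto(u,2Xu)\mapsto\dots\mapsto(u,\Lambda Xu)\mapsto u+\Lambda Xu,$$
where $X$ is an unknown skew-symmetric matrix. Steering the last state requires inverting $I+\Lambda X$, which takes about $\Lambda$ queries. The chain itself is badly conditioned, because an early error grows by a factor $\Lambda$ before any action can catch it.

We repair the conditioning with shortcuts that let corrections overtake errors. Each level of shortcuts roughly doubles the required horizon and multiplies $\Lambda$ by a factor $\Gamma$. After $k$ levels the difficulty is $\Gamma^k$, while the conditioning is only polynomial in $\Gamma$ and $2^k$.

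### 4.2 Curved manifolds

**Theorem 2 (informal).** *Suppose that a nonlinear model preserves an unknown manifold and that its linearizations along the manifold are $\kappa$-conditioned. Given a trajectory leading to $s_0$ and an initial rollout ending sufficiently near the goal, $(\kappa T)^{O(\log T)}\log(1/\varepsilon)$ queries reduce the terminal error by a factor $\varepsilon$.*

The required proximity depends only on one-step curvature along the manifold. It does not shrink with the horizon or with off-manifold sensitivity (Theorem 5).

## 5 Related work

**Lifted planning.** Optimizing intermediate states is the basis of multiple shooting (Bock and Plitt, 1984). For learned models it appears in LatCo (Rybkin et al., 2021), GRASP (Psenka et al., 2026) and the augmented Lagrangian planner PALM (Bounou and LeCun, 2026). The last paper suggests keeping lifted states near the training distribution as future work. Parthasarathy et al. (2025) reduce adversarial sensitivity by retraining. We treat the model as fixed. To our knowledge, its query complexity under an on-manifold conditioning assumption has not been studied.

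**Stable trajectory computation.** Removing growing components from a particular solution is a classical device for boundary value problems (Conte, 1966; Ascher et al., 1995), as is merging subintervals stably (Wright, 1992). Our recursion adapts these ideas, replacing explicit bases and factorizations by Jacobian products. The use of short windows parallels results on decay of sensitivity (Shin et al., 2022). Our nonlinear planner follows Hauser (2002) in using feedback to turn a linearized correction into a true trajectory. Roulet et al. (2019) study oracle complexity for iterative linearized control under smoothness assumptions.

**Lower bounds.** Exponential lower bounds are known for learning and controlling linear systems from observed trajectories (Chen and Hazan, 2021; Tsiamis and Pappas, 2021). Our planner may query any state and take gradients. We reduce from solving linear equations, where the deterministic lower bound is classical (Nemirovski and Yudin, 1983) and the sharp randomized bound is due to Dereziński et al. (2026). We use the formulation of Shamir (2026). Our contribution is to embed a linear system in a planning problem whose conditioning is superpolynomially better.

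## 6 Limitations and future work

The bounds are uniform in dimension, and the hard instances have quasi-polynomial action dimension. In the linear setting, $mT+1$ rollouts determine the terminal state as a function of the actions. The lower bound therefore does not explain performance on benchmarks with only a few action coordinates.

We assume an exactly invariant manifold and exact arithmetic. Approximate invariance and rounding need a separate analysis. The constants in the two exponents do not match, and we have not tested the filter on learned models. The nonlinear theorem is local and does not address obstacles.

## 7 Conclusion

A planner can combine the conditioning of lifting with the insensitivity of shooting to invalid states, at quasi-polynomial cost. In the worst case this cost is necessary. Access to a projector onto the valid states therefore gives a superpolynomial speedup that no choice of optimizer can reproduce.

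## Appendix A: Theory

### A.1 Exponential slowdown of the standard planners

**Proposition 1.** *For each of the following methods there is a $2$-conditioned linear instance, with $s_0=0$ and $\|g\|\le\sqrt2$, on which the terminal error is at least $1/4$ after any $k\le4^T/20$ iterations from zero:*

1. *shooting gradient descent with any fixed step size;*
2. *lifted gradient descent with step size at most the reciprocal of the smoothness constant of $\mathcal L$.*

*Proof.* In both examples $B$ maps isometrically onto $\mathcal S$. Any valid residual can then be produced by actions alone, so the systems are $2$-conditioned.

For shooting, take $A=\operatorname{diag}(2,0)$, $B=I$ and $g=(1,1)$. With step size $\eta$, each iteration multiplies the two terminal errors by $1-2\eta(4^T-1)/3$ and $1-2\eta$. If $2\eta>6/(4^T-1)$, the first error never decreases in absolute value. Otherwise the second is at least $1-6k/(4^T-1)\ge1/2$.

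For lifting, take $n=T$, $Ae_i=2e_{i+1}$ for $i<T$, $Ae_T=0$, $B=g=e_T$ and $\mathcal S=\operatorname{span}(e_T)$. The terminal error is $|1-a_{T-1}|$. The point $z^\circ$ with zero actions and states $s_t=2^{t-T}e_t$ has $\mathcal L(z^\circ)=4^{1-T}$ and $\|z^\circ\|^2\le1/3$. The smoothness constant is at least $2$, so $\eta\le1/2$. The standard inequality for smooth convex gradient descent gives
$$\|z^{k+1}-z^\circ\|^2\le\|z^k-z^\circ\|^2+2\eta\big(\mathcal L(z^\circ)-\mathcal L(z^{k+1})\big)\le\|z^k-z^\circ\|^2+4^{1-T}.$$
Hence $(a^k_{T-1})^2\le1/3+1/5<9/16$. ∎

### A.2 Construction of the filter

For an interval $J=[i,j]$ and $s\in\mathcal S_i$, let $\mathcal T_J(s)$ be the set of trajectories $\tau=(a_i,s_{i+1},\dots,a_{j-1},s_j)$ of the system started at $s$. It is a translate of the subspace $\mathcal T_J=\mathcal T_J(0)$. Write $\Pi_J$ for the orthogonal projector onto $\mathcal T_J$ in $(\mathbb R^m\times\mathbb R^n)^{j-i}$, and write $E\tau=s_j$.

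**Lemma 1 (Recovery and reachability).** *In a $\kappa$-conditioned system on $[0,T]$:*

1. *every $s\in\mathcal S_0$ can be steered to zero by a trajectory of norm at most $\kappa^2\|s\|$;*
2. *every $x\in\mathcal S_T$ can be reached from zero by a trajectory of norm at most $(\kappa+1)\|x\|$.*

*Proof.* Solve $Mz=r$ with $r=(-A_0s,0,\dots,0)$ and with $r=(0,\dots,0,x)$. Append the final states $0$ and $x$, respectively. ∎

Call a system **recoverable** if it satisfies the norm bounds in the definition of conditioning and, for every subinterval $J=[i,j]$ and every $s\in\mathcal S_i$, the set $\mathcal T_J(s)$ has an element of norm at most $\kappa^2\|s\|$.

**Lemma 2 (Doubling).** *Consider a recoverable system on an interval of length $\nu$. For every subinterval $J=[i,j]$ there are a symmetric matrix $Q_J$ and a matrix $N_J$ such that*
$$\tfrac12\Pi_J\preceq Q_J\preceq\Pi_J, \tag{2}$$
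$$N_Js\in\mathcal T_J(s)\quad\text{and}\quad\|N_Js\|\le2\kappa^2\|s\|\qquad\text{for }s\in\mathcal S_i. \tag{3}$$
*Each can be applied using $(\kappa\nu)^{O(\log2\nu)}$ products with $A_t,B_t$ and their transposes, without knowing the subspaces.*

*Proof.* Set $\beta=6\kappa^2$ and $p=\lceil1+\nu\log\kappa\rceil$.

*Step 1: from a parametrization to $Q_J$.* Suppose that $\Psi$ has range $\mathcal T_J$ and that its nonzero singular values lie in $[1/\beta,\beta]$. Define
$$Q_J=I-\big(I-\beta^{-2}\Psi\Psi^\top\big)^{\lceil\beta^4\rceil}.$$
This matrix vanishes on $\mathcal T_J^\perp$, and its eigenvalues on $\mathcal T_J$ lie in $[1-e^{-1},1]$. Thus (2) holds. For an interval of length one, take $\Psi a=(a,B_ia)$.

*Step 2: from $Q_J$ to $N_J$.* Let $R_Js$ be the trajectory from $s$ with zero actions. For $s\in\mathcal S_i$ its norm is at most $2\kappa^\nu\|s\|$. Define
$$N_J=(I-Q_J)^pR_J .$$
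By (2), the range of $Q_J$ is $\mathcal T_J$. Hence $N_Js-R_Js\in\mathcal T_J$, so $N_Js\in\mathcal T_J(s)$. Moreover,
$$N_Js=(I-\Pi_J)R_Js+(I-Q_J)^p\,\Pi_JR_Js .$$
The first term is the shortest element of $\mathcal T_J(s)$, so its norm is at most $\kappa^2\|s\|$. The second has norm at most $2^{-p}\cdot2\kappa^\nu\|s\|\le\|s\|$. This proves (3).

*Step 3: joining two halves.* Split $J$ into consecutive intervals $J_1,J_2$ whose lengths differ by at most one, and define
$$\Psi(w_1,w_2)=\big(Q_{J_1}w_1,\ \ N_{J_2}EQ_{J_1}w_1+Q_{J_2}w_2\big).$$
A pair $(\tau_1,\tau_2)$ lies in $\mathcal T_J$ exactly when $\tau_1\in\mathcal T_{J_1}$ and $\tau_2-N_{J_2}E\tau_1\in\mathcal T_{J_2}$. Hence $\Psi$ has range $\mathcal T_J$. The state $EQ_{J_1}w_1$ is valid, so (3) gives $\|\Psi\|\le1+2\kappa^2\le\beta$.

By (2), each $(\tau_1,\tau_2)\in\mathcal T_J$ has a preimage of norm at most
$$2\|(\tau_1,\ \tau_2-N_{J_2}E\tau_1)\|\le2(1+2\kappa^2)\|(\tau_1,\tau_2)\|\le\beta\|(\tau_1,\tau_2)\|.$$
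The nonzero singular values of $\Psi$ are therefore at least $1/\beta$, and Step 1 applies.

*Step 4: cost.* A rollout applies $R_J$ and backpropagation applies $R_J^\top$, each with at most $\nu$ products. Suppose that $Q_{J_1}$ and $Q_{J_2}$ each cost at most $q$. Then $\Psi$ and $\Psi^\top$ each cost at most $(p+2)q+\nu$, and $Q_J$ costs at most
$$2\lceil\beta^4\rceil\big((p+2)q+\nu\big).$$
Intervals of length one cost $2\lceil\beta^4\rceil$, and the recursion has depth at most $\lceil\log\nu\rceil$. This gives the bound for $Q_J$, and Step 2 gives it for $N_J$. ∎

Let $W=EQ_JE^\top$, and let $P$ project onto $\mathcal S_j$. The matrix $W$ is symmetric, lies between $0$ and $I$, and has range in $\mathcal S_j$. Thus $0\preceq W\preceq P$. If some $\tau\in\mathcal T_J$ has $\|\tau\|\le2\kappa$ and $\langle E\tau,x\rangle\ge\theta\ge0$, then
$$\langle x,Wx\rangle\ge\tfrac12\|\Pi_JE^\top x\|^2\ge\frac{\theta^2}{8\kappa^2}. \tag{4}$$

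### A.3 Convergence of filtered lifted planning

**Theorem 3 (Upper bound).** *Consider a $\kappa$-conditioned instance in the linear setting. Let $\mu=\min(T,\kappa)$ and $0<\varepsilon\le1/2$. Run Algorithm 1 with $W=EQ_{[0,\nu]}E^\top$, where $\nu=\min(T,\lceil4\kappa^6\rceil)$.*

*All lifted states remain in $\mathcal S$, and $\|r\|\le\varepsilon(\|s_0\|+\|g\|)$ holds after*
$$\kappa^{O(\log\mu)}\log(1/\varepsilon)$$
*rounds of at most $T$ parallel queries. An $\varepsilon$-plan is obtained with $\kappa^{O(\log\mu)}\,T\,(T+\log(1/\varepsilon))$ queries in total.*

*Proof.* The system is time invariant. Truncating the trajectory in Lemma 1(1), or extending it by zeros, shows that the system is recoverable. By Lemma 2, one application of $W$ costs $\kappa^{O(\log\mu)}$ queries.

We claim that
$$\frac{1}{32\kappa^2}P\preceq W\preceq P. \tag{5}$$
Fix a unit vector $x\in\mathcal S$, and take the trajectory to $x$ from Lemma 1(2). If $\nu=T$, then (4) applies with $\theta=1$.

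Suppose instead that $\nu<T$. The intermediate states of this trajectory have total squared norm at most $\kappa^2$. Hence some state $s_t$ with $T-\nu\le t<T$ has norm at most $\kappa/\sqrt\nu\le1/(2\kappa^2)$. By recoverability, there is a trajectory of length $T-t$ from $s_t$ with norm at most $1/2$. Subtract it from the part of the original trajectory after time $t$.

The difference starts at zero, has norm at most $\kappa+3/2\le2\kappa$, and ends within $1/2$ of $x$. Prepend zeros to give it length $\nu$. Then (4) applies with $\theta=1/2$, which proves (5).

Since $W=PWP$, the lifted states and residuals stay in $\mathcal S$. One iteration acts by
$$r\leftarrow(I-\eta MDM^\top)r,$$
where $D$ applies $W$ to each state and the identity to each action. By (1) and (5), this multiplies $\|r\|$ by at most $1-1/(288\kappa^6)$. Initially $\|r\|\le\kappa\|s_0\|+\|g\|$. Thus $O(\kappa^6\log(\kappa/\varepsilon))$ iterations suffice, with the filters applied in parallel over $t$.

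Finally, the terminal state of the rollout differs from $g$ by $\sum_tA^{T-1-t}r_t$. Every $r_t$ is valid, so this vector has norm at most $\kappa^T\|r\|$. Replacing $\varepsilon$ by $\varepsilon\kappa^{-T}$ gives the last claim. ∎

### A.4 A matching lower bound

**Theorem 4 (Lower bound).** *There are absolute constants $c,\varepsilon_0,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $T\ge\log^2\kappa$ and $\mu=\min(T,\kappa)$. Suppose that a randomized planner finds an $\varepsilon_0$-plan with probability at least $2/3$ on every $\kappa$-conditioned linear instance of horizon $T$. Then it makes at least $\kappa^{c\log\mu}$ queries in the worst case.*

*This holds even if $F$ is linear everywhere, $\|A\|\le2$, and $B$ is a known isometric embedding.*

We use the following result, which is Theorem 1 of Shamir (2026) at a fixed accuracy and with the matrix rescaled.

**Fact.** *There are constants $c_0\in(0,1)$ and $c_1,K_0>0$ such that the following holds for $K\ge K_0$. Suppose that a randomized algorithm is given $b$ and access to products with a symmetric matrix $G$ whose singular values lie in $[1/K,1]$. Suppose that for every such $G$ and $b$, in every dimension, it finds $x$ with $\|Gx-b\|\le c_0\|b\|$ with probability at least $2/3$. Then it uses at least $c_1K$ products in the worst case.*

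**The world model.** Fix integers $h,k\ge1$ and a skew-symmetric $d\times d$ matrix $X$ with $\|X\|\le1$. Put
$$\Gamma=2^h,\qquad\Lambda=\Gamma^k,\qquad L=2^k(h+2),\qquad\ell_j=2^j(h+2)-h.$$
In $\mathbb R^{2d}$, define
$$\mathcal G_\lambda=\{(u,\lambda Xu):u\in\mathbb R^d\},\qquad U(u,v)=(u,2v),\qquad C(u,v)=(u/\Gamma,v).$$
Then $U\mathcal G_\lambda=\mathcal G_{2\lambda}$, $C\mathcal G_\lambda=\mathcal G_{\Gamma\lambda}$ and $U^h=\Gamma C$.

We build a tree whose edges point toward the root and carry linear maps.

- The block $\mathcal N_0$ consists of a leaf joined to an output node by $u\mapsto(u,Xu)$.
- The block $\mathcal N_{j+1}$ consists of two copies of $\mathcal N_j$, called *slow* and *fast*, and a new output node. The slow output is joined to the new output by a *slow path*, made of $h$ edges $U$ followed by $\ell_j$ identity edges. The fast output is joined to it by one edge $C$.
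- The full tree is $\mathcal N_k$, with its output joined to a root by $(u,v)\mapsto u+v$.

A state assigns a vector in $\mathbb R^d$ to each leaf and to the root, and a vector in $\mathbb R^{2d}$ to every other node. In one time step, each leaf is overwritten by its own block of the action. Every other node is overwritten by the sum of the values carried along its incoming edges. This defines $A$ and $B$.

Each node has at most one outgoing edge. Each non-leaf node has either one incoming edge of norm at most $2$ or two of norm at most $1$. Hence $\|A\|\le2$.

The valid subspace is $\mathbb R^d$ at the leaves and the root, and $\mathcal G_{\Gamma^j}$ at the output of each copy of $\mathcal N_j$. Along a slow path it is the image of the preceding node's subspace. The direct sum $\mathcal S$ of these subspaces is invariant under $A$ and contains the range of $B$.

**Lemma 3 (The tree is well conditioned).** *For every $T\ge2L$, this system is $2L^2\Gamma^2$-conditioned.*

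*Proof.* Call an edge *main* if it is not one of the edges $C$. Each node $v$ is reached from a leaf by a unique path of main edges. Let $p(v)$ be the number of nodes on that path. Since $\ell_0=2$ and $\ell_{j+1}=2\ell_j+h$, the output of $\mathcal N_j$ has $p(v)=\ell_j$. No path in the tree has more than $\ell_k+1\le L$ nodes. The total number of nodes is
$$2^{k+1}+k2^{k-1}(h+2)+1\le L^2.$$

Every main edge maps the valid subspace at its tail onto the valid subspace at its head without decreasing norms. For the root edge this follows from skew-symmetry, which gives
$$\|u+\Lambda Xu\|^2=\|u\|^2+\|\Lambda Xu\|^2. \tag{6}$$
We obtain the following property.

> **(∗)** For any valid value $x$ at $v$, a single action at time $t$ creates a pulse that equals $x$ at $v$ at time $t+p(v)$. The action and all earlier values of the pulse have norm at most $\|x\|$.

We first solve $Mz=r$ when $r$ consists of one valid value $x$, at node $v$ and index $t$.

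*Case $t\ge L$.* Use (∗) to launch, at time $t+1-p(v)$, a pulse that would equal $x$ at $v$ at time $t+1$. Set all states from time $t+1$ onward to zero. The only nonzero residual is the required one.

*Case $t<L$.* Set $s_{t+1}=-x$ at $v$, and let this pulse move toward the root. Follow it until it is first at the root or at the output of a slow copy, which may be the case immediately. On the way it may cross a leaf edge or the remainder of one slow path, with gain at most $\Gamma$. The other edges it crosses are edges $C$ and the root edge, which do not increase the norms of valid values. Its norm therefore stays at most $\Gamma\|x\|$. If it is at the root, it disappears in the next step.

Otherwise it has some value $y$ at the output of a slow copy of $\mathcal N_j$, at some time $t'$. At time $t'+h+\ell_j$ it will deliver $U^hy=\Gamma Cy$ to the next output node. Use (∗) in the fast sibling, launching at time $t'+h-1$, to place $-\Gamma y$ at the fast output at time $t'+h-1+\ell_j$. One step later the two pulses cancel exactly.

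All states vanish after time $t+L\le T-1$, so the boundary condition $s_T=0$ holds.

In both cases the solution has at most $2L$ nonzero blocks, each of norm at most $\Gamma^2\|x\|$. They occur at times in $[t-L+1,t+L]$. For general $r$, add these solutions over all nodes and indices. At most $2L\cdot L^2$ of them are nonzero at any one time, so Cauchy–Schwarz gives
$$\|z\|^2\le2L^3\cdot2L\Gamma^4\|r\|^2=(2L^2\Gamma^2)^2\|r\|^2.\qquad∎$$

*Proof of Theorem 4.* Choose $h=\lfloor(\log\kappa)/8\rfloor$ and $k=\lfloor(\log\mu)/8\rfloor$. Both tend to infinity with $\kappa$. For large $\kappa$ we have $L\le\mu^{1/8}\log\kappa$, and hence
$$2L\le2T^{5/8}\le T,\qquad2L^2\Gamma^2\le2\kappa^{1/2}\log^2\kappa\le\kappa .$$
By Lemma 3, the tree is $\kappa$-conditioned for every admissible $X$.

Let $\varepsilon_0=c_0/3$ and $K=\varepsilon_0\Lambda$. Given $G$ and $b$ as in the Fact, set
$$X=\begin{pmatrix}0&-G\\G&0\end{pmatrix}.$$
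Let $s_0=0$, and let $g$ equal $(0,b)$ at the root and zero elsewhere. The matrix $X$ occurs only on the $2^k$ leaf edges, so a query to $F$ can be answered with at most $6\cdot2^k$ products with $G$.

Suppose that the planner returns an $\varepsilon_0$-plan. At time $T-1$ of its rollout, the output of $\mathcal N_k$ holds $(u,\Lambda Xu)$ for some $u=(u_1,u_2)$. Every edge inside $\mathcal N_k$ multiplies the first component by a known scalar. We can therefore compute $u$ from the actions without further queries. The root at time $T$ holds $(I+\Lambda X)u$, so
$$\|(I+\Lambda X)u-(0,b)\|\le\varepsilon_0\|b\|. \tag{7}$$
By (6) and (7),
$$(\Lambda/K)\|u\|\le\|\Lambda Xu\|\le\|(I+\Lambda X)u\|\le2\|b\|,$$
and thus $\|u\|\le2\varepsilon_0\|b\|$. The second block of (7) now gives
$$\|G(\Lambda u_1)-b\|\le\varepsilon_0\|b\|+\|u_2\|\le c_0\|b\|.$$

By the Fact, the planner's worst-case number of queries is at least
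$$\frac{c_1\varepsilon_0\Lambda}{6\cdot2^k}=\frac{c_1\varepsilon_0}{6}\,2^{(h-1)k}.$$
This is at least $\kappa^{c\log\mu}$ for a small enough $c$ and a large enough $\kappa_0$. ∎

**Interpretation.** The conditioning pays only for growth that occurs before a correction can arrive, and the shortcuts keep this below $\Gamma^2$. The shortcuts do not undo the tilt of the valid subspaces $\mathcal G_\lambda$, which accumulates over all $k$ levels. A planner that must locate these subspaces through queries pays for the whole tilt.

### A.5 Nonlinear dynamics on a curved manifold

Let $\mathcal M\subseteq\mathbb R^n$ be a $C^1$ submanifold with $F(\mathcal M\times\mathbb R^m)\subseteq\mathcal M$, and let $P_x$ project onto its tangent space at $x$. Assume that for some $H>0$, all $x,y\in\mathcal M$ and all $a,\alpha\in\mathbb R^m$,
$$\|(I-P_x)(y-x)\|\le H\|y-x\|^2, \tag{8}$$
$$\|F(y,a+\alpha)-F(x,a)-\nabla_sF(x,a)P_x(y-x)-\nabla_aF(x,a)\alpha\|\le H\big(\|y-x\|^2+\|\alpha\|^2\big). \tag{9}$$
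Assume also that along every $T$-step rollout in $\mathcal M$, the Jacobians and tangent spaces form a $\kappa$-conditioned system. All these assumptions concern only the restriction of $F$ to $\mathcal M$.

**Theorem 5 (Curved manifolds).** *Let $g\in\mathcal M$ and $0<\varepsilon\le1/2$. Suppose that the planner is given a rollout $\bar x_{-T},\dots,\bar x_T$ in $\mathcal M$, together with its actions $\bar a_t$, such that $\bar x_0=s_0$ and $\|g-\bar x_T\|\le1/(2H)$. Then $(\kappa T)^{O(\log T)}\log(1/\varepsilon)$ queries suffice to find actions whose rollout from $s_0$ ends within $\varepsilon\|g-\bar x_T\|$ of $g$.*

*Proof.* Linearize along the given rollout, obtaining $A_t$, $B_t$ and tangent projectors $P_t$. Extend the rollout with zero actions and apply Lemma 1(1) at each starting time. This shows that the linearization is recoverable, so Lemma 2 applies.

For $1\le t\le T$, let $W_t=EQ_{[t-T,t]}E^\top$. Lemma 1(2) and (4) give $P_t/(8\kappa^2)\preceq W_t\preceq P_t$. Hence
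$$\tilde P_t=I-(I-W_t)^{\lceil8\kappa^2\ln(2\kappa)\rceil}$$
satisfies $0\preceq\tilde P_t\preceq P_t$ and $\|P_t-\tilde P_t\|\le1/(2\kappa)$. Set
$$e=g-\bar x_T,\qquad\eta=\frac1{1664\,\kappa^4T},\qquad\delta=\eta\|e\|,\qquad\phi=26H\delta^2 .$$
Since $H\|e\|\le1/2$, we have
$$2\kappa^2T\phi\le\frac{\delta}{64\kappa^2}. \tag{10}$$

*One sweep.* Initialize a list of corrections
$$(\alpha_0,u_1,\dots,\alpha_{T-1},u_T)=\eta\,Q_{[0,T]}E^\top e .$$
Its norm is at most $\delta$, and its last entry is $\eta W_Te$. Put $x_0=s_0$ and $u_0=f_0=0$. For $t=0,\dots,T-1$, compute
$$x_{t+1}=F(x_t,\bar a_t+\alpha_t),\qquad f_{t+1}=x_{t+1}-\bar x_{t+1}-u_{t+1}.$$
If $t+1<T$, let $y=\tilde P_{t+1}f_{t+1}$, add $y$ to $u_{t+1}$, and add $N_{[t+1,T]}y$ to the later entries of the list.

At the start of step $t$, the remaining entries form a linearized trajectory from the tangent vector $u_t$. For $t\ge1$ we also have
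$$P_t(x_t-\bar x_t)-u_t=(P_t-\tilde P_t)f_t,$$
and for $t=0$ the left side is zero. This vector is tangent, so $A_t$ enlarges it by at most $\kappa$. Then (9) gives
$$\|f_{t+1}\|\le\tfrac12\|f_t\|+H\big(\|x_t-\bar x_t\|^2+\|\alpha_t\|^2\big).$$

We show by induction that $\|f_t\|\le\phi$. If this holds up to time $t$, then by (3) each update so far has changed each entry by at most $2\kappa^2\phi$. By (10), all entries have kept norm at most $2\delta$, and $\|x_t-\bar x_t\|\le2\delta+\phi\le3\delta$. Therefore $\|f_{t+1}\|\le\phi/2+13H\delta^2=\phi$.

Adding $f_T$ and the changes made to the last entry, we obtain
$$\|x_T-\bar x_T-\eta W_Te\|\le2\kappa^2T\phi\le\frac{\eta\|e\|}{64\kappa^2}. \tag{11}$$

*Progress.* By (8), $\|P_Te\|^2\ge\frac34\|e\|^2$. Hence
$$\|e-\eta W_Te\|^2\le\|e\|^2-\eta\langle e,W_Te\rangle\le\Big(1-\frac{3\eta}{32\kappa^2}\Big)\|e\|^2 .$$
Taking square roots and using (11) gives
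$$\|g-x_T\|\le\Big(1-\frac{\eta}{32\kappa^2}\Big)\|e\|.$$

The new rollout lies in $\mathcal M$, and with the same history before time zero it satisfies the hypotheses again. Thus $O(\kappa^6T\log(1/\varepsilon))$ sweeps suffice. By Lemma 2, each costs $(\kappa T)^{O(\log T)}$ queries. ∎

**Interpretation.** The instances of Theorem 4 satisfy these hypotheses, with the zero rollout and arbitrarily small $H$. For $\log^2\kappa\le T\le\kappa$, the exponent in Theorem 5 is therefore also optimal up to a constant factor.
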